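# A direct analysis of Budget Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A budget Perceptron may store at most $B$ examples, so it has to forget as it learns. Sutskever (2009) proved regret bounds for two such algorithms, a modified Randomized Budget Perceptron and a simplified Forgetron, by reducing them to online convex optimization with corrupted gradients. We show that the reduction is unnecessary. Both bounds follow, with better constants, from a Novikoff-style calculation in which forgetting costs one inner product, bounded by $\langle w,u-w\rangle\le\|u\|^2/4$. The calculation also shows that both algorithms can do without their projection step, a possibility that Sutskever left open.

## 1. Introduction

An online learner sees one example at a time and can in principle run forever. For this to be practical, its memory must not grow with the number of examples. This paper is about how many extra errors a fixed memory causes.

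### 1.1. Perceptrons

On round $i$, the Perceptron predicts a label $y_i\in\{1,-1\}$ by the sign of a linear function of the input $x_i$, and it changes its weight vector $w_i$ only after an error. Predictions are always $\pm1$, with ties broken by any fixed rule. Novikoff (1963) bounded the number of errors by following two quantities. The correlation $\langle u,w_i\rangle$ with a good vector $u$ grows quickly, while $\|w_i\|^2$ grows slowly.

### 1.2. Kernels

With a kernel, the input $x_i$ is represented by a vector $\phi(x_i)$ in a Hilbert space. We fix an arbitrary sequence of $T$ examples with $\|\phi(x_i)\|\le1$ and write $z_i=y_i\phi(x_i)$. An error on round $i$ implies $\langle w_i,z_i\rangle\le0$.

Let $M$ be the number of errors. We compare it with the performance of an arbitrary fixed sequence $u_1,\dots,u_T$, whose hinge losses and total shift are

$$L_i=\max(0,\,1-\langle u_i,z_i\rangle),\qquad L=\sum_{i=1}^TL_i,\qquad S=\sum_{i=2}^T\|u_i-u_{i-1}\|.$$

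### 1.3. Budget

The kernel Perceptron stores every example on which it errs. The Forgetron (Dekel et al., 2008) keeps to a budget $B$ by shrinking its weights and discarding the oldest example. The Randomized Budget Perceptron, or RBP (Cavallanti et al., 2007), discards a random example.

Sutskever (2009) analyzed a variant of each, given below as Algorithms 1 and 2. Both use a learning rate $\eta$, project onto a ball of radius $R$, and compete with every sequence satisfying $\|u_i\|\le R$. His Theorem 1 says that Algorithm 1, with $\eta=1/16$ and $R=\sqrt B/8$, satisfies

$$\tfrac34\,\mathbb E[M]\le L+\tfrac B2+6\sqrt B\,S. \tag{1}$$

His Theorem 2 takes $B\ge500$ and $U^2=B/(32\log_28B)$. It says that Algorithm 2, with $\eta=1/32$, $R=U/2$ and weight decay $\lambda=1/U^2$, satisfies

$$\tfrac12\,M\le L+16U^2+48\,US. \tag{2}$$

His proof first extends the regret bound of Zinkevich (2003) to inexact gradients, and then applies it to regularized hinge losses along the subsequence of errors. For the RBP this subsequence is random. The proof therefore also builds random surrogate losses, following Flaxman et al. (2005), and afterwards shows that their noise terms vanish on average.

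We know of no other proof of (1) and (2). The bound of Cavallanti et al. (2007) has a smaller shift coefficient than (1), but at this radius its additive term is of order $B^{3/2}$ (see also Cavallanti & Cesa-Bianchi, 2012). The bound of Dekel et al. (2008) is for a fixed comparison vector. Zhao et al. (2012) and Wang et al. (2012) use noisy or inexact gradients to analyze other budget algorithms, and Liao et al. (2024) obtain sharper bounds against a fixed vector with a new algorithm.

We prove (1) and (2) for the same algorithms and parameters, with no regularized losses, surrogate losses, random subsequence, or regret theorem for convex functions. The ingredients that remain are classical.

- Our potential combines Novikoff's two quantities. Up to a factor $-1/2$ and a term free of $w$, it is the squared distance used by Zinkevich, Dekel et al., and Sutskever.
- Using a bound on $\|w_i\|$ to pay for the shift goes back to Herbster and Warmuth (2001).
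- The view of random removal as shrinking on average comes from Cavallanti et al. (2007) and Sutskever (2009). The use of decay to make old examples negligible comes from Kivinen et al. (2004) and Dekel et al. (2008).

Our contribution is to show that these suffice without the reduction. Sections 2 and 3 contain the whole proof.

## 2. Perceptrons that forget

We consider a Perceptron that subtracts a possibly random vector $r_i$ whenever it errs. We write $\mathbb E_i$ for expectation given everything that happened before round $i$. This history determines $w_i$, and hence whether round $i$ is an error.

**Lemma 1:**

Let $C=\{w:\|w\|\le R\}$, let $\pi_C$ be the projection onto $C$, and let $u_1,\dots,u_T\in C$.

Let $\eta>0$ and $w_1=0$. Let $w_{i+1}=w_i$ after a correct prediction, and $w_{i+1}=\pi_C(w_i+\eta z_i-r_i)$ after an error.

Suppose that on every error

$$\|r_i\|\le\eta\qquad\text{and}\qquad\mathbb E_i\langle r_i,u_i-w_i\rangle\le\varepsilon\eta. \tag{3}$$

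Then

$$(1-2\eta-\varepsilon)\,\mathbb E[M]\le L+\frac{R^2}{2\eta}+\frac{RS}{\eta}.$$

**Proof:**

Define

$$\Phi_i(w)=\langle u_i,w\rangle-\tfrac12\|w\|^2=\tfrac12\|u_i\|^2-\tfrac12\|w-u_i\|^2,$$

and let $G_i=\Phi_i(w_{i+1})-\Phi_i(w_i)$ be the gain on round $i$. A correct round gains nothing. On an error,

$$\begin{aligned}
G_i&\ge_1\Phi_i(w_i+\eta z_i-r_i)-\Phi_i(w_i)\\
&=\eta\langle z_i,u_i-w_i\rangle-\langle r_i,u_i-w_i\rangle-\tfrac12\|\eta z_i-r_i\|^2\\
&\ge_2\eta(1-L_i)-\langle r_i,u_i-w_i\rangle-2\eta^2.
\end{aligned}\tag{4}$$

- Inequality 1 holds because projecting onto $C$ does not increase the distance to $u_i\in C$.
- Inequality 2 uses $\langle z_i,u_i\rangle\ge1-L_i$, $\langle z_i,w_i\rangle\le0$ and $\|\eta z_i-r_i\|\le2\eta$.

By (3) and $L_i\ge0$, every round therefore satisfies

$$\mathbb E_i[G_i]\ge\eta(1-2\eta-\varepsilon)\,\mathbf 1[\text{round $i$ is an error}]-\eta L_i. \tag{5}$$

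On the other hand, $\Phi_1(w_1)=0$, $\Phi_T\le R^2/2$ and $\|w_i\|\le R$, so

$$\sum_{i=1}^TG_i=\Phi_T(w_{T+1})+\sum_{i=2}^T\langle u_{i-1}-u_i,w_i\rangle\le\frac{R^2}2+RS.$$

Taking expectations in (5), summing over $i$ and dividing by $\eta$ proves the lemma. ∎

## 3. Bounding the regret

It remains to check (3). Each algorithm forgets a small multiple of $w_i$: the RBP does so on average, and the Forgetron does so up to a tiny remainder. This is cheap, because for all $w$ and $u$,

$$\langle w,u-w\rangle=\tfrac14\|u\|^2-\|w-\tfrac12u\|^2\le\tfrac14\|u\|^2. \tag{6}$$

Both algorithms store $w_i$ as the sum of $B$ slots, which are initially empty. An empty slot holds $0$, and an occupied slot holds a vector $\alpha z_j$ with *weight* $\alpha>0$. The projection multiplies all the weights by a common factor in $(0,1]$. Neither algorithm changes anything after a correct prediction.

Sutskever assumes that the examples are distinct, and then the occupied slots are exactly his active set. We do not need this assumption, since a repeated example can take a slot of its own.

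### 3.1. The Randomized Budget Perceptron

> **Algorithm 1 (the modified RBP).** After an error on round $i$:
> 1. Choose one of the $B$ slots uniformly at random, whether or not it is occupied.
> 2. Replace its content by $\eta z_i$.
> 3. Project onto $C$.

Take $\eta=1/16$ and $R=\sqrt B/8$. Here $r_i$ is the old content of the chosen slot. Weights start at $\eta$ and never grow, so $\|r_i\|\le\eta$. Since $\mathbb E_i[r_i]=w_i/B$, inequality (6) gives

$$\mathbb E_i\langle r_i,u_i-w_i\rangle\le\frac{R^2}{4B}=\frac{\eta}{16}.$$

Thus Lemma 1 applies with $\varepsilon=1/16$, and we have the following strengthening of (1).

**Theorem 1:** *Run Algorithm 1 with budget $B$, $\eta=1/16$ and $R=\sqrt B/8$ on any examples with $\|\phi(x_i)\|\le1$. For every comparison sequence with $\|u_i\|\le\sqrt B/8$,*

$$\tfrac{13}{16}\,\mathbb E[M]\le L+\tfrac B8+2\sqrt B\,S.$$

### 3.2. The simplified Forgetron

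> **Algorithm 2 (the simplified Forgetron).** After an error on round $i$:
> 1. If all $B$ slots are occupied, empty one of least weight and call its old content $o_i$. Otherwise let $o_i=0$.
> 2. Multiply the remaining weights by $1-\lambda\eta$, and put $\eta z_i$ in an empty slot.
> 3. Project onto $C$.

Take the parameters of (2). Then $\lambda\eta B=\log_28B$, and $B\ge500$ gives $1\le U\le B/2$. The algorithm forgets

$$r_i=\lambda\eta\,w_i+e_i,\qquad\text{where } e_i=(1-\lambda\eta)\,o_i.$$

When all the slots are occupied, the oldest has been shrunk at least $B-1$ times, so the least weight is at most $\eta(1-\lambda\eta)^{B-1}$. Hence

$$\|e_i\|\le\eta(1-\lambda\eta)^B\le\eta\,2^{-\lambda\eta B}=\frac\eta{8B}\le\frac\eta{16U}.$$

Both $w_i$ and $u_i$ have norm at most $U/2$. It follows that $\|r_i\|\le\frac\eta{2U}+\frac\eta{16U}\le\eta$ and, by (6), that

$$\langle r_i,u_i-w_i\rangle\le\lambda\eta\,\frac{U^2}{16}+U\|e_i\|\le\frac\eta8.$$

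Thus Lemma 1 applies with $\varepsilon=1/8$, and we have the following strengthening of (2).

**Theorem 2:** *Let $B\ge500$ and $U^2=B/(32\log_28B)$. Run Algorithm 2 with $\eta=1/32$, $\lambda=1/U^2$ and $R=U/2$ on any examples with $\|\phi(x_i)\|\le1$. For every comparison sequence with $\|u_i\|\le U/2$,*

$$\tfrac{13}{16}\,M\le L+4U^2+16\,US.$$

## 4. Conclusions and Discussions

Three choices kept the proof short. We averaged over the random removal within each round, before summing, so there was no noise to introduce and later cancel. We used a potential that is affine in the comparison vector, so the shift stayed out of the one-round calculation. Finally, we paid for forgetting directly with (6), so it did not have to be the gradient of anything.

Sutskever (2009) suggested in closing that the projection might be dispensable. We now confirm this. Theorems 1 and 2 do not depend on what follows.

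For Algorithm 2, with the parameters of Theorem 2, the projection never acts. Indeed, $\langle w_i,z_i\rangle\le0$ and the estimates of Section 3.2 give

$$\|w_i+\eta z_i-r_i\|^2\le(1-2\lambda\eta)\|w_i\|^2+U\|e_i\|+4\eta^2\le R^2-\frac\eta2+\frac\eta{16}+\frac\eta8<R^2.$$

For the RBP, omitting the projection loses the bound on $\|w_i\|$ that paid for the shift. We compensate by passing to a Lipschitz potential, the familiar pseudo-Huber smoothing of the distance. The pull of the weights toward the origin then does the work of the projection; Jacobsen and Cutkosky (2022) use a norm penalty for a related purpose.

The argument also covers the original RBP of Cavallanti et al. (2007), which never projects and which fills its empty slots before it starts replacing random ones. Its predictions do not depend on the learning rate, so we may take $\eta=1/16$.

**Proposition 1:** *Both the original RBP and Algorithm 1 without its projection satisfy, for every comparison sequence with $\|u_i\|\le\sqrt B/8$,*

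$$\tfrac34\,\mathbb E[M]\le L+\tfrac B8+4\sqrt B\,S.$$

**Proof:**

Let $\eta=1/16$ and $K=\sqrt B/4$, so that $1/B=\eta/K^2$ and $\|u_i\|\le K/2$. Define

$$D_i(w)=\sqrt{K^2+\|w-u_i\|^2}.$$

Fix a round with an error, and put $t=D_i(w_i)/K\ge1$. The calculation (4) still holds, now with equality in its first step. We claim that $\mathbb E_i[G_i]\ge\eta(3t/4-L_i)$.

- Suppose that a random slot is replaced. Since $2\langle w,u-w\rangle\le\|u\|^2-\|w-u\|^2$, we have $\mathbb E_i\langle r_i,u_i-w_i\rangle\le\eta(5/8-t^2/2)$. So (4) gives $\mathbb E_i[G_i]\ge\eta(1/4+t^2/2-L_i)$. The claim follows from $(2t-1)(t-1)\ge0$.
- Suppose that the original RBP is still filling its slots. Each earlier error added at most $\eta^2$ to the squared norm, so $\|w_i\|\le\eta\sqrt B=K/4$ and $t\le5/4$. The second line of (4), with $r_i=0$, gives $G_i\ge\eta(31/32-L_i)$. The claim follows from $3t/4\le15/16$.

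Since $a-b\ge(a^2-b^2)/(2a)$ for $a>0$, we have $D_i(w_i)-D_i(w_{i+1})\ge G_i/(Kt)$. Hence, on an error,

$$\mathbb E_i\big[D_i(w_i)-D_i(w_{i+1})\big]\ge\frac\eta K\Big(\frac34-L_i\Big).$$

On a correct round the left side is zero. Also $D_1(0)\le9K/8$ and $D_T\ge K$, and the triangle inequality gives $D_i(w)-D_{i-1}(w)\le\|u_i-u_{i-1}\|$. Therefore

$$\sum_{i=1}^T\big(D_i(w_i)-D_i(w_{i+1})\big)\le\frac K8+S.$$

Taking expectations and multiplying by $K/\eta=4\sqrt B$ completes the proof. ∎
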